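# Counting inclusions of non-erasing pattern languages: almost none is morphic, and over k letters the gap in the exponent has order 1/√k

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inclusion $L(p)\subseteq L(q)$ of non-erasing pattern languages is *morphic* if $p$ is a substitution instance of $q$. A recent census found that about 98% of the candidate inclusions between binary patterns of length at most six are morphic. We ask what becomes of this share as the length grows. Fix an alphabet of $k\ge2$ letters, and count pairs $(p,q)$ with $|p|=n$ up to renaming of variables. There are $n^{n+o(n)}$ morphic inclusions. We prove that the number of all inclusions lies between $n^{(1+\alpha_k)n-o(n)}$ and $n^{(1+\beta_k)n+o(n)}$, where

$$\frac1{2\sqrt k+3}\le\alpha_k\le\beta_k\le\frac3{\sqrt k},\qquad \alpha_2=\frac13,\quad\beta_2=\frac12 .$$

So the morphic share tends to zero faster than exponentially, and its exponent is determined up to an absolute constant factor, although inclusion itself is undecidable. Over two letters we also show that Luo's inequality $2|p|-\#\mathrm{var}(p)>2|q|-\#\mathrm{var}(q)$ holds for all but a share $n^{-n/30+o(n)}$ of the inclusions. No proof uses computation.

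## 1. Introduction

**Patterns, inclusions, and morphisms.** A *pattern*, in the sense of Angluin [1], is a non-empty word made of variables and of terminals from a finite alphabet $\Sigma$. Its language $L(p)$ consists of the images of $p$ under the morphisms that fix the terminals and send each variable into $\Sigma^+$. If $p=\sigma(q)$ for a substitution $\sigma$ of non-empty patterns for variables, then $L(p)\subseteq L(q)$. Following [7], we call such an inclusion *morphic*. Whenever $L(p)\subseteq L(q)$, morphically or not, we call $q$ a *generalisation* of $p$.

**The question, and what was known about it.** Non-morphic inclusions exist [1], and Mukouchi [10] gave sufficient conditions under which inclusion can be decided. In general it is undecidable [4], even for terminal-free patterns over two letters [11]. These results do not say how *often* an inclusion lacks a morphism.

The only data we know are in [7]. That paper studies Luo's conjecture [8] that a strict inclusion $L(p)\subsetneq L(q)$ forces $\mu(p)>\mu(q)$, where $\mu(r)=2|r|-\#\mathrm{var}(r)$. It proves the conjecture for morphic inclusions and then takes a census to see how much this covers ([7], Remark 3.6). Over two letters, every inclusion with $|p|\le4$ is morphic. For $|p|\le6$, so are 248,298 of the 253,894 pairs for which no separating word was found.

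Is it true that most inclusions are morphic? If not, how many inclusions are there?

**Results.** Fix $k=|\Sigma|\ge2$ and identify patterns that differ by a renaming of variables. Let $I_k(n)$ be the number of pairs $(p,q)$ with $|p|=n$ and $L(p)\subseteq L(q)$, and let $M_k(n)$ be the number of morphic ones. Both are finite, because comparing shortest words gives $|q|\le n$. Put

$$\alpha_k=\frac1{\min\{k+1,\ 2\sqrt k+3\}},\qquad \beta_k=\min\Big\{\frac1{1+\log_2k},\ \frac3{\sqrt k}\Big\}.$$

All asymptotic statements are for $k$ fixed and $n\to\infty$.

- *The number of inclusions* (Theorem 5.1). We have $M_k(n)=n^{n+o(n)}$, whereas
$$n^{(1+\alpha_k)n-o(n)}\le I_k(n)\le n^{(1+\beta_k)n+o(n)}.$$
In the binary setting of the census, the morphic share lies between $n^{-n/2-o(n)}$ and $n^{-n/3+o(n)}$.
- *The same gap at a typical pattern* (Theorem 5.2). For each $\varepsilon>0$, almost every pattern of length $n$ has between $n^{(\alpha_k-\varepsilon)n}$ and $n^{(\beta_k+\varepsilon)n}$ generalisations. At most $n^{\varepsilon n}$ of them are morphic.
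- *Almost every inclusion is far from morphic* (Corollary 5.3). For $\alpha<\alpha_k$, almost no inclusion can be made morphic by changing at most $\alpha n$ symbols.
- *Luo's inequality for almost every binary inclusion* (Theorem 5.4). For $k=2$, the share of inclusions with $\mu(p)\le\mu(q)$ is at most $n^{-n/30+o(n)}$. The morphic theorem of [7] gives the inequality on a share of the inclusions that tends to $0$. This result gives it on a share that tends to $1$.

**What is not claimed.** We do not show that $\log I_k(n)/(n\log n)$ converges, and we do not find the best constant in front of $1/\sqrt k$. We do not locate the length at which morphic inclusions become a minority. Theorem 5.4 is a statement about density and does not decide Luo's conjecture.

**Provenance.** The closest earlier work is the census of [7]. We know of no earlier asymptotic count of inclusions. Several of our devices come from elsewhere.

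- Recovering a pattern from logarithmically many of its shortest words (Lemma 4.1) is the idea behind the best case of the Lange–Wiehagen learner; see [12].
- The pruning in Lemma 4.2 is a standard regularisation of trees, usually attributed to Bourgain; see [5].
- Lemma 4.3 is a variant of hashing a block source with a single hash function [2, 9].
- The scale $1/\sqrt k$, and the union bound over alignments, are familiar from longest common subsequences [3, 6].

We prove each of these tools in the form we need.

## 2. Preliminaries

**Conventions.** Write $[n]=\{1,\dots,n\}$ and $A_v=\Sigma\cup\{x_1,\dots,x_v\}$. A pattern is *canonical* if its variables first appear in the order $x_1,x_2,\dots$. Patterns are counted in canonical form, and $P_n$ is the number of those of length $n$. Every $o(n)$ is uniform in the patterns concerned. Any factor $C^n$ with $C$ constant is $n^{o(n)}$.

A position of a pattern $q$ is *bound* if it holds a terminal, or a variable that has occurred earlier. The number of bound positions is the *excess*

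$$\mathrm{ex}(q)=|q|-\#\mathrm{var}(q).$$

Thus $\mu(q)=|q|+\mathrm{ex}(q)$. A *letter instance* of a pattern is obtained by substituting one letter of $\Sigma$ for each variable.

**Lemma 2.1.** *For $0\le j\le n$, at most $n^{j+o(n)}$ canonical patterns have length at most $n$ and excess at most $j$. Moreover $P_n=n^{n+o(n)}$, and the same estimate holds for the terminal-free patterns of length $n$.*

*Proof.* Choose the length and the set of bound positions. For each bound position, choose a terminal or an earlier position to copy. This gives at most $n2^n(n+k)^j$ patterns. For the lower bounds take $v=\lceil n/\ln n\rceil$ and follow $x_1\cdots x_v$ by any of the $v^{n-v}$ words of length $n-v$ in these variables. □

**Proposition 2.2.** $M_k(n)=n^{n+o(n)}$.

*Proof.* The pairs $(p,x_1)$ give the lower bound. Let $q$ have $v$ variables and excess $j$, and let $|\sigma(q)|=n$. Each bound position contributes at least one symbol to $\sigma(q)$, so $\sigma(x_1)\cdots\sigma(x_v)$ has length at most $n-j$. The canonical form of this word and its cut points determine $\sigma(q)$ up to renaming. By Lemma 2.1 there are at most $n^{j+o(n)}$ choices of $q$, and then at most $n^{n-j+o(n)}$ choices of $\sigma(q)$. Sum over $j$. □

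**Random patterns.** The next lemma passes from words with independent symbols to uniformly chosen canonical patterns.

**Lemma 2.3.** *Fix $0<\delta<1$. Let $\mathcal B$ be a set of patterns of length $n$ that is closed under renaming. Suppose that for every $v\le\delta n$, at most a share $\theta$ of $A_v^n$ lies in $\mathcal B$. Then at most a share $e\theta+n^{-\delta n+o(n)}$ of the canonical patterns of length $n$ lies in $\mathcal B$.*

*Proof.* A canonical pattern with $u\le v$ variables has $v!/(v-u)!$ renamings in $A_v^n$. This gives the Dobiński-type identity

$$\sum_{v\ge0}\frac{(v+k)^n}{v!}=eP_n.$$

For $v\le\delta n$, at most $\theta(v+k)^n/v!$ canonical members of $\mathcal B$ have exactly $v$ variables. Together these number at most $e\theta P_n$. Patterns with more than $\delta n$ variables have excess below $(1-\delta)n$, so Lemma 2.1 bounds their share by $n^{-\delta n+o(n)}$. □

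## 3. Patterns that generalise almost every pattern

This section constructs the generalisations behind the lower bound.

For a terminal-free pattern $r=r_1\cdots r_m$, put

$$r^\circ=y_0r_1y_1r_2\cdots r_my_m,$$

where the $y_i$ are distinct new variables. The map $r\mapsto r^\circ$ is injective on patterns up to renaming. A word $w$ *carries* $r$ if some letter instance of $r$ occurs as a subsequence of $w$ at pairwise non-adjacent positions, none of them first or last.

**Lemma 3.1.** *If every letter instance of $p$ carries $r$, then $L(p)\subseteq L(r^\circ)$.*

*Proof.* Let $w=\tau(p)\in L(p)$. Keeping the first letter of the image of each symbol gives a letter instance of $p$ that is a subsequence of $w$. So $w$ carries $r$. The factors of $w$ before, between and after the selected positions are non-empty, and serve as the images of $y_0,\dots,y_m$. □

The substitution is chosen after $p$, so it controls the letter frequencies. We therefore need an estimate that holds for all frequencies.

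**Lemma 3.2.** *Let $\nu$ be a probability distribution on at most $k$ letters, and let $S$ be the set of values taken by $s\ge1$ independent samples from $\nu$. Then $\mathbb E[1/\nu(S)]\le(k+s-1)/s$.*

*Proof.* Let $N_a$ be the number of samples equal to $a$. By Cauchy–Schwarz,

$$s^2=\Big(\sum_{a\in S}N_a\Big)^2\le\nu(S)\sum_{a:\,\nu(a)>0}\frac{N_a^2}{\nu(a)}.$$

Since $\mathbb E N_a^2=s\nu(a)+s(s-1)\nu(a)^2$, the last sum has mean at most $sk+s(s-1)$. □

**Lemma 3.3.** *Let $0<\alpha<\alpha_k$. There are $c_0>0$ and, for all large $n$, a set $R_n$ of $n^{\alpha n+o(n)}$ terminal-free canonical patterns with the following property. For every $r\in R_n$ and every distribution $\nu$ on $\Sigma$, a word of $n$ independent $\nu$-distributed letters fails to carry $r$ with probability at most $e^{-c_0n}$.*

*Proof.* Put $m=\lfloor\alpha n\rfloor$. We scan an infinite sequence of independent $\nu$-distributed letters from left to right. At least one of the following cases applies.

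*Case 1: $\alpha(k+1)<1$.* Let $R_n$ consist of all terminal-free canonical patterns of length $m$. Choose a letter $a$ with $\nu(a)\ge1/k$. The word $a^m$ is a letter instance of every $r\in R_n$. Repeat $m$ times: skip one letter, then read up to and including the next $a$. The numbers $C_1,\dots,C_m$ of letters consumed in these rounds are independent, with mean at most $k+1$.

*Case 2: $\alpha(2\sqrt k+3)<1$.* Let $R_n$ consist of the $m!$ patterns

$$x_1\cdots x_m\,x_{\pi(1)}\cdots x_{\pi(m)},$$

where $\pi$ is a permutation of $[m]$. Fix $\eta>0$ with $\alpha(2\sqrt k+3)<1-\eta$, and put $s=\lceil\sqrt k\rceil$. Call a letter $a$ *common* if $\nu(a)\ge\eta/k$. The common letters have total mass $f\ge1-\eta$. The scan has two stages, the second starting where the first ends.

1. For $i=1,\dots,m$, skip one letter and then read until $s$ occurrences of common letters have been seen. Call the letters read the $i$-th *window*, and let $S_i$ be the set of common letters in it.
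2. For $i=\pi(1),\dots,\pi(m)$, skip one letter and then read up to and including the next letter that belongs to $S_i$. Assign this letter to $x_i$.

For each $i$, select the position found in the second stage and one occurrence of the same letter in the $i$-th window. The selected positions spell a letter instance of $r$, and the skipped letters separate them.

Let $C_i$ be the number of letters consumed for the index $i$ in the two stages together. The windows are independent. Given the windows, the waiting times of the second stage are independent and geometric, with parameters $\nu(S_i)$. So the $C_i$ are independent. Lemma 3.2, applied to $\nu$ conditioned on the common letters, gives

$$\mathbb EC_i\le2+\frac sf+\frac{k+s-1}{sf}\le\frac{s+3+(k-1)/s}{f}\le\frac{2\sqrt k+3}{1-\eta}.$$

The last step uses $(s-\sqrt k)^2\le1$.

*Conclusion in both cases.* We have $\mathbb EC_i\le\ell$ for a constant $\ell<1/\alpha$. Also, $C_i$ is stochastically dominated by $2$ plus a sum of a fixed number of independent geometric variables, with parameter $1/k$ in Case 1 and $\eta/k$ in Case 2. Now use $e^{tC}\le1+tC+t^2C^2e^{tC}$. It gives constants $K,t_0>0$, independent of $\nu$, $r$ and $n$, such that $\mathbb Ee^{tC_i}\le e^{t\ell+Kt^2}$ for $0<t\le t_0$. Hence

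$$\Pr[C_1+\dots+C_m\ge n]\le e^{-tn(1-\alpha\ell-\alpha Kt)}.$$

For a small fixed $t$ this is $e^{-c_0n}$ with $c_0>0$. If the sum is at most $n-1$, the first $n$ letters carry $r$. □

**Theorem 3.4.** *Let $0<\alpha<\alpha_k$. There are $c>0$ and, for all large $n$, a set $Q_n$ of $n^{\alpha n+o(n)}$ canonical patterns, each of which generalises all but a share $e^{-cn}$ of the canonical patterns of length $n$.*

*Proof.* Let $Q_n$ consist of the canonical forms of the patterns $r^\circ$ with $r\in R_n$. Choose $0<\delta<1$ with $k^\delta\le e^{c_0/2}$. Fix $r\in R_n$ and $v\le\delta n$, and let $p$ be uniform in $A_v^n$.

For each of the $k^v$ assignments of letters to $x_1,\dots,x_v$, the resulting letter instance of $p$ has independent, identically distributed letters. By Lemmas 3.1 and 3.3,

$$\Pr[L(p)\not\subseteq L(r^\circ)]\le k^ve^{-c_0n}\le e^{-c_0n/2}.$$

Now apply Lemma 2.3. □

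## 4. The patterns below a given pattern

The proof of Proposition 2.2 shows that $q$ has at most $n^{n-\mathrm{ex}(q)+o(n)}$ substitution instances of length $n$. This section shows that admitting all inclusions adds at most $\beta_kn$ to that exponent. We use only one consequence of $L(p)\subseteq L(q)$: every letter instance of $p$ lies in $L(q)$.

**A bound for small alphabets.**

**Lemma 4.1.** *Let $|q|\le n$ and $W=L(q)\cap\Sigma^n$. Then $|W|\le(2k)^{n-\mathrm{ex}(q)}$, and $q$ generalises at most $|W|^{\lceil\log_k(n+k)\rceil}$ canonical patterns of length $n$.*

*Proof.* If $q$ has no variables then $|W|\le1$. Otherwise a word $\tau(q)\in W$ is determined by the word $\tau(x_1)\cdots\tau(x_v)$ and its cut points. That word has length at most $N=n-\mathrm{ex}(q)$, so $|W|\le\sum_{i=1}^Nk^i2^{i-1}\le(2k)^N$.

Put $t=\lceil\log_k(n+k)\rceil$. Give the symbols of $A_n$ distinct codes in $\Sigma^t$, with each terminal $a$ receiving $(a,\dots,a)$. The $t$ coordinates turn a pattern $p\in A_n^n$ into $t$ letter instances, which together determine $p$. If $L(p)\subseteq L(q)$, they all lie in $W$. □

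**A bound for large alphabets.** The argument has three steps. A large family of patterns branches widely at a large set $U$ of positions. Its letter instances then behave almost like random words at those positions. Finally, if $U$ is too large, membership in $L(q)$ demands more coincidences on $U$ than random words supply.

For $F\subseteq A_n^n$ and a prefix $u$ of a word of $F$, a *successor* of $u$ is a symbol $z$ such that $uz$ is also a prefix of a word of $F$. We say that $F$ is *$B$-branching on* $U\subseteq[n]$ if it is non-empty and, for each $i\in U$, every prefix of length $i-1$ of a word of $F$ has at least $B$ successors.

**Lemma 4.2.** *Let $B\ge1$. Every non-empty $F\subseteq A_n^n$ has a subset that is $B$-branching on some set $U$ with $|F|\le(2B)^n(n+k)^{|U|}$.*

*Proof.* For $i=n,n-1,\dots,1$, divide the current family into two parts, according to whether a word's prefix of length $i-1$ has at least $B$ successors or fewer. Keep the larger part, and put $i$ in $U$ if it is the first part.

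Words with the same prefix of length $i-1$ are kept or discarded together. So this step does not alter the successors of any surviving prefix of length at least $i-1$. The final family is therefore $B$-branching on $U$. It has at least $2^{-n}|F|$ members and at most $(n+k)^{|U|}B^{n-|U|}$. □

A *test of size $r$ on $U$* is a system of $r$ equations in a word $w\in\Sigma^n$, one for each $i$ in some $r$-element subset of $U$. The equation for $i$ is either $w_i=a$ with $a\in\Sigma$, or $w_i=w_{i'}$ with $i'<i$. The position $i'$ need not lie in $U$.

**Lemma 4.3.** *Let $0<\eta\le1$ and $B\ge2\cdot10^4k^2/\eta$. Suppose that $F\subseteq A_n^n$ is $B$-branching on $U$. Then there is a probability distribution on the letter instances of members of $F$ under which every test of size $r$ on $U$ is passed with probability at most $2k^{\eta n}(1.02/k)^r$.*

*Proof.* Draw $p\in F$ one symbol at a time, choosing uniformly among the successors. Let $\varphi:A_n\to\Sigma$ fix the terminals. Call a prefix of length $i-1$, with $i\in U$, *unbalanced* if $\varphi$ sends more than a share $1.02/k$ of its successors to one letter.

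First let $\varphi$ be uniformly random on the variables and independent of $p$. Consider a prefix with $N\ge B$ successors, and a letter $a$. At most one terminal successor is sent to $a$, and $1\le0.01N/k$. The number of variable successors sent to $a$ is binomial, with mean and variance at most $N/k$. By Chebyshev's inequality and a union bound over $a$, the prefix is unbalanced with probability at most $10^4k^2/N\le\eta/2$.

We may therefore fix $\varphi$ so that the expected number of unbalanced prefixes of $p$ is at most $\eta n/2$. The event $G$ that $p$ has at most $\eta n$ of them has probability at least $1/2$.

Now fix a test of size $r$. For each index $i$ that has an equation, define

$$Y_i=\begin{cases}1&\text{if the prefix of $p$ of length $i-1$ is unbalanced},\\ k/1.02&\text{if it is not, and $\varphi(p)$ satisfies the equation for $i$},\\ 0&\text{otherwise.}\end{cases}$$

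The first $i$ symbols of $p$ determine $Y_i$. The first $i-1$ determine the right-hand side of the equation, so the conditional mean of $Y_i$ given those symbols is at most $1$. Hence $\mathbb E\prod_iY_i\le1$.

If $G$ occurs and $\varphi(p)$ passes the test, the product is at least $(k/1.02)^rk^{-\eta n}$. By Markov's inequality, the distribution of $\varphi(p)$ conditioned on $G$ has the required property. □

The next lemma is the source of the square root. A coincidence has three apparent parameters: two positions in the word, and the position of $q$ that demands it. We show that the third can be recovered at a bounded cost per coincidence.

**Lemma 4.4.** *Let $q$ be a pattern and let $U\subseteq[n]$ satisfy $g:=\mathrm{ex}(q)+|U|-n\ge1$. There are sets $\mathcal T_r$ of tests of size $r$ on $U$, for $g\le r\le n$, such that*

$$|\mathcal T_r|\le(8.6\,n^2/g^2)^r$$

*and every word of $L(q)\cap\Sigma^n$ passes a test in some $\mathcal T_r$.*

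*Proof.* *The test of a word.* Let $w=\tau(q)$ have length $n$. Let $\lambda(t)$ be the position of $w$ at which the image of the $t$-th symbol of $q$ begins. The map $\lambda$ is strictly increasing. Each bound position $t$ gives an equation satisfied by $w$:

- if $t$ holds a terminal $a$, the equation is $w_{\lambda(t)}=a$;
- if $t$ holds a variable that first occurs at $f(t)<t$, it is $w_{\lambda(t)}=w_{\lambda(f(t))}$.

Let $R$ be the set of bound positions $t$ with $\lambda(t)\in U$, and put $r=|R|$. The equations for $t\in R$ form a test of size $r$ on $U$. Let $\mathcal T_r$ consist of all tests of size $r$ obtained in this way.

Let $Z$ be the set of positions in $[n]\setminus U$ that are not images of bound positions under $\lambda$. Then

$$|Z|=(n-|U|)-(\mathrm{ex}(q)-r)=r-g.$$

In particular $r\ge g$. Write $z=r-g$.

*Encoding the test.* Given $q$, $U$ and $r$, we claim that the test is determined by three pieces of data:

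1. the set $\lambda(R)=\{i_1<\dots<i_r\}$;
2. the non-decreasing sequence $z_h=|Z\cap[i_h]|$, for $1\le h\le r$, whose values lie in $\{0,\dots,z\}$;
3. the set $\lambda(f(R))$, where $f$ is applied only to the positions that hold variables.

Indeed, the number of bound positions that $\lambda$ maps into $[i_h]$ is

$$h+\big|[i_h]\setminus U\big|-z_h.$$

This number is the rank, among the bound positions of $q$, of the one mapped to $i_h$. So the first two items determine $R$ and the restriction of $\lambda$ to $R$. The set $f(R)$ is then known from $q$. Since $\lambda$ is increasing, the third item determines its restriction to $f(R)$. This proves the claim.

*Counting.* Items 1 and 3 are subsets of $[n]$ of size at most $r$, so each has at most $(en/r)^r$ values. Item 2 has at most $\binom{r+z}r$ values. We have

$$(g/r)^{2r}=(1-z/r)^{2r}\le e^{-2z},\qquad\binom{r+z}r(1-e^{-2})^re^{-2z}\le1,$$

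the second inequality by the binomial theorem. Therefore

$$|\mathcal T_r|\le\binom{r+z}r\Big(\frac{en}g\Big)^{2r}e^{-2z}\le\Big(\frac{e^2}{1-e^{-2}}\cdot\frac{n^2}{g^2}\Big)^r.$$

Finally, $e^2/(1-e^{-2})<8.6$. □

**Theorem 4.5.** *Every pattern $q$ with $|q|\le n$ generalises at most*

$$n^{\,n-\mathrm{ex}(q)+\beta_kn+o(n)}$$

*canonical patterns of length $n$, where the $o(n)$ does not depend on $q$.*

*Proof.* Let $F$ be the set of these patterns, which we may assume non-empty, and put $j=\mathrm{ex}(q)$. We treat the two terms in the definition of $\beta_k$ separately.

Lemma 2.1 gives $|F|\le n^{n+o(n)}$, and Lemma 4.1 gives $|F|\le n^{(n-j)(1+1/\log_2k)+o(n)}$. Up to $o(n)$, the smaller exponent exceeds $n-j$ by

$$\min\Big\{j,\ \frac{n-j}{\log_2k}\Big\}\le\frac n{1+\log_2k}.$$

For the other term, define $\eta\in(0,1)$ by $k^\eta=0.98^{-1/\sqrt k}$, and put $B=\lceil2\cdot10^4k^2/\eta\rceil$. Both depend only on $k$. Lemma 4.2 gives a subset of $F$ that is $B$-branching on a set $U$, with $|F|\le n^{|U|+o(n)}$.

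Suppose that $g=j+|U|-n\ge3n/\sqrt k$. Lemma 4.4 gives $|\mathcal T_r|\le(8.6k/9)^r\le(0.96k)^r$. The distribution of Lemma 4.3 is supported on $L(q)\cap\Sigma^n$, so with probability one some test in some $\mathcal T_r$ is passed. Since $0.96\cdot1.02<0.98$, the union bound gives

$$1\le2k^{\eta n}\sum_{r\ge g}0.98^r=100\,k^{\eta n}\,0.98^g\le100\cdot0.98^{2n/\sqrt k}.$$

This fails once $n$ exceeds a bound that depends only on $k$. For such $n$ we therefore have $|U|<n-j+3n/\sqrt k$, as required. □

## 5. The census at large lengths

**Theorem 5.1.** *For every fixed $k\ge2$,*

$$n^{(1+\alpha_k)n-o(n)}\le I_k(n)\le n^{(1+\beta_k)n+o(n)}.$$

*Consequently*

$$n^{-\beta_kn-o(n)}\le\frac{M_k(n)}{I_k(n)}\le n^{-\alpha_kn+o(n)}.$$

*Proof.* For each $0<\alpha<\alpha_k$, Theorem 3.4 gives

$$I_k(n)\ge(1-e^{-cn})P_n|Q_n|=n^{(1+\alpha)n+o(n)}.$$

Letting $\alpha$ tend to $\alpha_k$ proves the lower bound. For the upper bound, there are at most $n^{j+o(n)}$ patterns $q$ with $|q|\le n$ and excess $j$. By Theorem 4.5, each contributes at most $n^{n-j+\beta_kn+o(n)}$ pairs. Sum over $0\le j\le n$. The estimate for the ratio follows from Proposition 2.2. □

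The census in [7] takes $|p|\le n$ and omits the pairs with $p=q$. Neither convention affects these estimates.

**Theorem 5.2.** *Fix $k\ge2$ and $\varepsilon>0$. All but an exponentially small share of the canonical patterns of length $n$ have between $n^{(\alpha_k-\varepsilon)n}$ and $n^{(\beta_k+\varepsilon)n}$ canonical generalisations, of which at most $n^{\varepsilon n}$ are morphic.*

*Proof.* The mean number of generalisations is $I_k(n)/P_n\le n^{\beta_kn+o(n)}$. The mean number of morphic ones is $M_k(n)/P_n=n^{o(n)}$. Markov's inequality gives both upper bounds.

For the lower bound, apply Theorem 3.4 with $\alpha>\alpha_k-\varepsilon$. The mean share of $Q_n$ that fails to generalise $p$ is at most $e^{-cn}$. So all but a share $2e^{-cn}$ of the patterns $p$ are generalised by at least half of $Q_n$. □

**Corollary 5.3.** *Fix $k\ge2$ and $0\le\alpha<\alpha_k$. Among the inclusions with $|p|=n$, at most a share $n^{-(\alpha_k-\alpha)n+o(n)}$ can be turned into morphic pairs by replacing the symbols in at most $\alpha n$ positions of $p$ and $q$ in total.*

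*Proof.* Up to renaming, each morphic pair arises in this way from at most $4^n(2n+k)^{\alpha n}$ pairs. Apply Proposition 2.2 and Theorem 5.1. □

**Luo's inequality.** The lower bound on $I_2(n)$ is large enough to outweigh every possible exception to the inequality.

**Theorem 5.4.** *Let $k=2$. At most $n^{1.3n+o(n)}$ canonical pairs satisfy $|p|=n$, $L(p)\subseteq L(q)$ and $\mu(p)\le\mu(q)$. They form at most a share $n^{-n/30+o(n)}$ of the inclusions with $|p|=n$.*

*Proof.* Fix $j=\mathrm{ex}(q)$ and $d=n-|q|$. There are at most $(n+1)^2$ choices. The number $v$ of variables of $q$ satisfies $v+d=n-j$. The condition $\mu(p)\le\mu(q)$ says that $\mathrm{ex}(p)\le j-d$.

In a word of $L(q)$ of length $n$, the images of the $v$ variables have positive lengths with sum at most $v+d$. Hence

$$|L(q)\cap\Sigma^n|\le\binom{v+d}d2^{v+d}\le3^{v+d}2^d\le2^{\frac85(n-j)+d}.$$

Here we used $\binom{v+d}d2^{-d}\le(3/2)^{v+d}$ and $3^5<2^8$. By Lemmas 2.1 and 4.1, the number of pairs with these values of $j$ and $d$ is at most $n^{j+H+o(n)}$, where

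$$H=\min\{\,j-d,\ \ 2(n-j),\ \ \tfrac85(n-j)+d\,\}.$$

If $d\ge n/10$, average the first two terms with weights $\frac13$ and $\frac23$. This gives $j+H\le(4n-d)/3\le1.3n$.

If $d\le n/10$, average the first and third terms with weights $\frac3{13}$ and $\frac{10}{13}$. This gives $j+H\le(16n+7d)/13<1.3n$.

The statement about the share follows from $I_2(n)\ge n^{4n/3-o(n)}$. □

**Controls.** Some inclusions hold merely because $L(q)$ contains every word of length at least $n$. These already outnumber the morphic inclusions, but they contribute only order $1/k$ to the exponent.

**Proposition 5.5.** *For fixed $k\ge2$, the number of canonical patterns that generalise every pattern of length $n$ lies between $n^{n/(2k)-o(n)}$ and $n^{n/k+o(n)}$.*

*Proof.* *Lower bound.* Every word of length $n$ has $m=\lfloor(n-1)/(2k)\rfloor$ equal letters at even positions below $n$. So it carries every terminal-free pattern of length $m$. Apply Lemmas 3.1 and 2.1.

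*Upper bound.* Suppose that $\Sigma^n\subseteq L(q)$, with $\Sigma=\{a_1,\dots,a_k\}$. Since $a_1^n$ and $a_2^n$ both lie in $L(q)$, the pattern $q$ is terminal-free. Call a gap between consecutive positions of $q$ *spanned* if some variable occurs on both sides of it. Let the maximal runs of spanned gaps have sizes $m_1,\dots,m_u$, from left to right. The gap just before each bound position is spanned, so $\mathrm{ex}(q)\le\sum_hm_h$.

Put $W_h=a_1^{m_h}\cdots a_k^{m_h}$ and $W=W_1\cdots W_u$. Suppose that $|W|\ge n$. Then the prefix of $W$ of length $n$ lies in $L(q)$; take $\lambda$ for this word as in Lemma 4.4.

The $m_h+1$ positions of run $h$ cannot all be mapped into $W_h$. Indeed, each gap of the run lies between two of its positions that receive equal letters. As $W_h$ is sorted, all $m_h+1$ positions would receive the same letter, which occurs only $m_h$ times in $W_h$.

By induction on $h$, the last position of run $h$ is mapped beyond $W_1\cdots W_h$. This is impossible for $h=u$. Hence $k\,\mathrm{ex}(q)\le|W|<n$, and Lemma 2.1 applies. □

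For $k\ge10$ we have $\alpha_k>1/k$. Over those alphabets, Theorem 3.4 would therefore be false if no exceptional patterns were allowed.

## 6. What remains open

*The exact exponent.* Does $\log I_k(n)/(n\log n)$ converge? For $k=2$ its limit points lie in $[\frac43,\frac32]$. For large $k$ they have the form $1+c/\sqrt k$ with $c$ between $\frac12-o(1)$ and $3$.

*The crossover.* The census shows that morphic inclusions dominate at length six over two letters. Theorem 5.1 shows that they eventually become negligible. We do not know the first length at which they are fewer than half.

*Growing alphabets.* Our estimates keep $k$ fixed. We do not know how fast $k$ must grow with $n$ for the morphic share to tend to one.

## 7. Verification

The proofs have not been machine-checked. They use elementary counting and the inequalities of Cauchy–Schwarz, Markov and Chebyshev. The references supply context and credit, and no proof depends on them or on the census figures.

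## References

[1] D. Angluin, *Finding patterns common to a set of strings*, Journal of Computer and System Sciences **21** (1980), 46–62.

[2] B. Chor and O. Goldreich, *Unbiased bits from sources of weak randomness and probabilistic communication complexity*, SIAM Journal on Computing **17** (1988), 230–261.

[3] V. Chvátal and D. Sankoff, *Longest common subsequences of two random sequences*, Journal of Applied Probability **12** (1975), 306–315.

[4] T. Jiang, A. Salomaa, K. Salomaa and S. Yu, *Decision problems for patterns*, Journal of Computer and System Sciences **50** (1995), 53–63.

[5] T. Keleti and P. Shmerkin, *New bounds on the dimensions of planar distance sets*, Geometric and Functional Analysis **29** (2019), 1886–1948.

[6] M. Kiwi, M. Loebl and J. Matoušek, *Expected length of the longest common subsequence for large alphabets*, Advances in Mathematics **197** (2005), 480–498.

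[7] Korea Superintelligence Labs, *A monotone measure for pattern-language inclusion: every morphic inclusion, every pattern of length at most eight, and the inclusion depth in that range*, manuscript, 2026.

[8] W. Luo, *Compute inclusion depth of a pattern*, in: COLT 2005, Lecture Notes in Computer Science **3559**, Springer, 2005, pp. 689–690; author's version arXiv:2605.30389.

[9] M. Mitzenmacher and S. Vadhan, *Why simple hash functions work: exploiting the entropy in a data stream*, in: SODA 2008, pp. 746–755.

[10] Y. Mukouchi, *Characterization of pattern languages*, in: Algorithmic Learning Theory (ALT 1991).

[11] A. Saarela, *Hardness results for constant-free pattern languages and word equations*, in: ICALP 2020, Leibniz International Proceedings in Informatics **168**, article 140.

[12] T. Zeugmann, *Lange and Wiehagen's pattern language learning algorithm: an average-case analysis with respect to its total learning time*, Annals of Mathematics and Artificial Intelligence **23** (1998), 117–145.
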